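# When fairness helps the starved: a sharp threshold for α-fair scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The parameter α of an α-fair scheduler is commonly treated as a dial: turning it up should help the worst-off user and cost total throughput. We determine when this is so. Every compact, convex, downward closed rate region has a threshold α\* ∈ [0,∞]. From α\* on, for all channel gains and populations, raising α never lowers the smallest throughput and never raises the largest or the total. At every positive α below α\*, each of these three statements fails for some gains and populations. The threshold is zero exactly when the support function of the region is submodular. For a polytope it is zero or infinite, according to the edge directions. It is zero for opportunistic scheduling of one resource, with any number of users and any integrable channel law. For that model, with correlated channels allowed, we also describe exactly which pairs of throughput vectors occur at two given values of α. Finally, the fairness–stability trade-off for time-varying regions, known for two classes, holds for any number of classes when α is at least the threshold of every region, and can fail otherwise.**

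***Index Terms*—Fairness, Resource allocation, Opportunistic scheduling, Priority schedulers, Submodularity, Flow-level stability**

## I. Introduction

A scheduler that always serves the user with the best channel maximizes total throughput, and it can starve users whose channels are usually poor. The standard remedy is to maximize an α-fair function of the long-run throughputs [2], [3]. The value α = 0 gives the efficient scheduler and α = 1 gives proportional fairness. Larger values are regarded as fairer and less efficient.

The definition itself promises neither effect. Tang, Wang and Low [4] found wired networks in which total throughput increases with α. Worst-case bounds on the loss of efficiency are known [5], and so is an axiomatic reading of the α-fair objective [6]. These do not say what happens to the users of a given system when α is raised.

Kavitha, Hemachandra and Das [1] asked how much the starved users of an opportunistic scheduler gain from fairness. They obtained monotonicity in α for two agents whose utilities are independent and identically distributed up to scale. They left the general case open and turned to explicit throughput constraints. We answer their question for the α-fair scheduler itself, and then identify all convex rate regions in which the same behavior is guaranteed for all gains and populations.

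### First answers

Let $M$ agents share one resource. Their instantaneous utilities form a nonnegative random vector $\mathbf u$ with $0<E[u_m]<\infty$. Its law is otherwise arbitrary. A scheduler serves agent $m$ with probability $\beta_m(\mathbf u)$, where $\sum_m\beta_m\le1$, and gives it the throughput $\bar u_m=E[u_m\beta_m(\mathbf u)]$. A throughput vector is α-fair if it maximizes $\sum_m\Gamma^\alpha(\bar u_m)$, where

$$\Gamma^\alpha(t)=\frac{t^{1-\alpha}}{1-\alpha}\quad(\alpha\ne1),\qquad \Gamma^1(t)=\log t .$$

**Theorem 1.** *Let $0\le\alpha<\alpha'<\infty$.*

*i) For every such law, an α-fair vector $\bar u$ and the α′-fair vector $\bar u'$ satisfy*

$$\min_m\bar u'_m\ge\min_m\bar u_m,\qquad \max_m\bar u'_m\le\max_m\bar u_m,\qquad \sum_m\bar u'_m\le\sum_m\bar u_m .$$

*ii) Let $\bar u,\bar u'$ be positive vectors, and put $b_m=\bar u_m^{-\alpha}$, $b'_m=(\bar u'_m)^{-\alpha'}$ and $\rho_m=b'_m/b_m$. (When $\alpha=0$, take $b_m=1$ and allow zero entries in $\bar u$.) There is a law for which $\bar u$ is α-fair and $\bar u'$ is α′-fair if and only if, for every $\tau>0$,*

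$$\sum_{m:\,\rho_m\le\tau}b_m(\bar u'_m-\bar u_m)\le0\le\sum_{m:\,\rho_m\ge\tau}b'_m(\bar u'_m-\bar u_m).\tag{1}$$

*The law can be chosen with finite support.* ◇

Thus at most $2M$ inequalities contain everything that can be said about the gains without knowing the channel law.

Our main result, Theorem 3, concerns general rate regions. It shows that the three statements of part i), when required for all gains and populations, are equivalent to one another. Each holds exactly when adding users to one class never helps another class. The reason is that a change of α can be reproduced at the *old* α by a change of weights which favors the poorer users. Conversely, every change of weights arises in this way for suitable gains and populations.

Section II describes the general model, and Section III states the main results. Examples are in Section IV. Section V treats flow-level stability and discusses related work. The proofs are in the Appendices.

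## II. System and background

There are $M$ classes of users. The feasible vectors of class rates form a region $K\subset\mathbb R_+^M$. Products, quotients, powers and inequalities of vectors are taken coordinatewise.

### Assumptions

Every region in this paper satisfies the following.

**A.1** $K$ is compact and convex.

**A.2** $K$ contains a positive vector, and $0\le y\le x\in K$ implies $y\in K$.

Class $m$ has a gain $a_m>0$ and a population $n_m>0$. At the rate vector $x$, each of its users has throughput $\bar u_m=a_mx_m/n_m$. The gains play the role of the scale factors in [1, Theorem 1]. Populations may be real numbers.

For $\alpha>0$, the α-fair allocation maximizes $\sum_m n_m\Gamma^\alpha(\bar u_m)$ over $K$. We write $\bar u(\alpha)$ for its throughput vector and

$$\Upsilon(\alpha)=\sum_m n_m\bar u_m(\alpha)$$

for its total throughput. The model includes weighted α-fairness [2] with $N_m$ flows of weight $p_m$: take $a=p$ and $n=pN$. Then $\bar u_m$ is the rate of a flow and $\Upsilon$ is the weighted throughput.

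### Fair schedulers as priority schedulers

For $\alpha>0$ and a positive weight vector $w$, let

$$x^\alpha(w)=\arg\max_{x\in K}\sum_m w_m\Gamma^\alpha(x_m).$$

The maximizer is unique by strict concavity, and positive because $\Gamma^\alpha$ has infinite slope at zero. It is unchanged when $w$ is multiplied by a positive constant. By the maximum theorem, applied to $\Gamma^\alpha(t)-\Gamma^\alpha(1)$, it is continuous in $(\alpha,w)$. The α-fair rate vector is $x^\alpha(w)$ with

$$w=n^\alpha a^{1-\alpha}.\tag{2}$$

The first-order condition says that a positive $x\in K$ equals $x^\alpha(w)$ if and only if it maximizes $b\cdot y$ over $y\in K$ for $b=wx^{-\alpha}$. For a single resource, $b$ is the vector of priority factors of [1]. It follows that, for $\varepsilon>0$,

$$x'=x^{\alpha+\varepsilon}(w')\quad\Longleftrightarrow\quad x'=x^\alpha\big(w'(x')^{-\varepsilon}\big).\tag{3}$$

## III. Monotonicity via competition

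Call $K$ **α-competitive** if raising one weight $w_k$ never raises $x^\alpha_m(w)$ for any $m\ne k$. By (2), this says that adding users to one class never helps the users of another. The property involves only one value of α, yet it controls the effect of every increase of α from that value.

### A. Size of the gains

**Theorem 2.** *Let $K$ be α-competitive and let $\alpha'>\alpha>0$. For any gains and populations, $\bar u=\bar u(\alpha)$ and $\bar u'=\bar u(\alpha')$ have the following properties.*

*1) For every class $m$,*

$$\bar u_m^{\alpha/\alpha'}\big(\min_k\bar u'_k\big)^{1-\alpha/\alpha'}\le\bar u'_m\le\bar u_m^{\alpha/\alpha'}\big(\max_k\bar u'_k\big)^{1-\alpha/\alpha'}.\tag{4}$$

*In particular, a class that is worst off at α′ has not lost, and a class that is best off at α′ has not gained.*

*2) For every level $\theta>0$,*

$$\sum_{m:\,\bar u'_m\le\theta}n_m\big[\Gamma^\gamma(\bar u'_m)-\Gamma^\gamma(\bar u_m)\big]\ge0\qquad\text{for all }\gamma\ge\alpha',$$

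$$\sum_{m:\,\bar u'_m\ge\theta}n_m\big[\Gamma^\gamma(\bar u'_m)-\Gamma^\gamma(\bar u_m)\big]\le0\qquad\text{for all }0\le\gamma\le\alpha .$$

*3) $\Upsilon(\alpha')<\Upsilon(\alpha)$ unless $\bar u'=\bar u$.* ◇

Wherever the line θ is drawn, the users who end below it are no worse off as a group in α′-fair welfare. Those who end above it have no more throughput in total than before.

### B. The threshold

**Theorem 3.** *Every region $K$ has a number $\alpha^*(K)\in[0,\infty]$ such that, for each $\alpha>0$, the following are equivalent.*

*a) $\alpha\ge\alpha^*(K)$.*

*b) $K$ is α-competitive.*

*c) For all gains and populations, $\Upsilon$ is nonincreasing on $[\alpha,\infty)$.*

*d) For all gains and populations, $\min_m\bar u_m$ is nondecreasing on $[\alpha,\infty)$.*

*e) For all gains and populations, $\max_m\bar u_m$ is nonincreasing on $[\alpha,\infty)$.*

*If $\alpha<\alpha^*(K)$, then for every sufficiently small $\varepsilon>0$, each of c)–e) is violated between α and $\alpha+\varepsilon$ by some gains and integer populations.* ◇

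Above the threshold, an operator can therefore tune α by bisection to meet a throughput floor or an efficiency target.

To locate the threshold, let $h(b)=\max_{x\in K}b\cdot x$ be the support function of $K$. It is *submodular* if

$$h(b\vee c)+h(b\wedge c)\le h(b)+h(c)$$

for all positive $b,c$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A *Pareto edge* of a polytope is an edge that is the set of maximizers of $b\cdot x$ for some positive $b$.

**Theorem 4.** *1) $\alpha^*(K)=0$ if and only if $h$ is submodular.*

*2) Let $K$ be a polytope. If the direction of every Pareto edge has at most two nonzero entries, then $\alpha^*(K)=0$. Otherwise $\alpha^*(K)=\infty$.*

*3) Deleting classes, that is, restricting $K$ to a coordinate subspace, does not increase $\alpha^*$.* ◇

## IV. Illustrative Examples

### A. Regions with threshold zero

For one resource, $h(b)=E[\max_m b_mu_m]$, which is submodular. Sums of submodular functions are submodular, so systems with several separately scheduled carriers also have $\alpha^*=0$. So does a polymatroid with rank function $f$, since

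$$h(b)=\int_0^\infty f(\{m:b_m>t\})\,dt .$$

This covers the Gaussian multiple access channel with fixed powers.

The bounds (4) are sharp already for $K=\{x\ge0:x_1+x_2\le1\}$. Here $\bar u_1/\bar u_2=(a_1/a_2)^{1/\alpha}$, and $\bar u'_2/\bar u_2\to1$ as $n_2\to\infty$. So class 1 attains the upper bound in the limit if $a_1<a_2$, and the lower bound if $a_1>a_2$.

### B. From efficiency to proportional fairness

Take $\alpha=0$ and $\alpha'=1$ in Theorem 1, with $\bar u'_1<\dots<\bar u'_M$. The pair $(\bar u,\bar u')$ occurs for some channel law exactly when, for every $k$,

$$\frac1k\sum_{m\le k}\frac{\bar u_m}{\bar u'_m}\le1\qquad\text{and}\qquad\sum_{m\ge k}\bar u'_m\le\sum_{m\ge k}\bar u_m .$$

### C. Spatial reuse

Let

$$K_0=\{x\ge0:\ x_1+x_2\le1,\ x_2+x_3\le1\}.$$

Its Pareto edge has direction $(1,-1,1)$, so $\alpha^*(K_0)=\infty$. With one user per class, the fair point is $(1-t,t,1-t)$, where

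$$\Big(\frac t{1-t}\Big)^\alpha=\frac{a_2^{1-\alpha}}{a_1^{1-\alpha}+a_3^{1-\alpha}}.$$

Table I shows all three failures.

| Gains | $\bar u(1)$ | $\bar u(2)$ | Effect of raising α |
|---|---|---|---|
| (1, 5/2, 9) | (2/3, 5/6, 6) | (5/8, 15/16, 45/8) | The worst-off user loses |
| (1, 8, 8) | (2/3, 8/3, 16/3) | (3/4, 2, 6) | The maximum and the total rise |

TABLE I. TWO LINKS AND THREE USERS

Two classifications now follow from Theorem 4.

1) The independent set polytope of a conflict graph has threshold zero if the graph is a disjoint union of cliques, since it is then a polymatroid. Any other graph has an induced path on three vertices. That path gives the region $K_0$, so the threshold is infinite.

2) A wired network with fixed routes has threshold zero for all positive link capacities exactly when the sets of routes using any two links are nested or disjoint. Such constraints define a polymatroid. If two of the sets cross, give those links capacity 1 and all others capacity 3. Three suitable routes then have the region $K_0$.

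### D. A finite positive threshold

The region $\{x\ge0:\ x_1^2+x_2^2+x_3^2+x_2(x_1+x_3)\le1\}$ has $\alpha^*=1$ (Appendix B). The guarantees begin exactly at proportional fairness.

## V. Extensions, comparisons and discussions

Suppose the region varies over time and equals $K_l$ with probability $p_l$, for $l=1,\dots,L$. The α-fair rule is applied to the current region. Put

$$\phi^\alpha(w)=\sum_l p_l\,x^\alpha_{K_l}(w),\qquad \Lambda^\alpha=\operatorname{cl}\{\lambda\ge0:\ \lambda\le\phi^\alpha(w)\text{ for some }w>0\}.$$

Liu, Proutière, Yi, Chiang and Poor [7] identify this set, up to its boundary, with the flow-level stability region. For two classes they show that it shrinks as α grows. The threshold governs this trade-off for any number of classes.

**Theorem 5.** *1) If $\alpha>0$ and $\alpha\ge\alpha^*(K_l)$ for all $l$, then $\Lambda^{\alpha'}\subseteq\Lambda^\alpha$ for every $\alpha'>\alpha$.*

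*2) If $0<\alpha<\alpha^*(K)$, then $\Lambda^{\alpha'}\not\subseteq\Lambda^\alpha$ for some $\alpha'>\alpha$ and some system whose two regions are $K$ and a simplex.* ◇

The inclusion therefore holds for time sharing under slow fading, however many classes there are. With $K=K_0$, it can fail for three classes.

### Comparison with existing results

Tang, Wang and Low [4] study the sign of the derivative of total throughput in a given wired network, through a condition involving the fair solution itself. Theorems 3 and 4 give a condition on the region alone. They apply to arbitrary convex regions and include the worst-off user. Obtaining necessity by requiring monotonicity over a whole family of problems is an idea familiar from monotone comparative statics [8].

The property of being α-competitive has a history. For α = 1 it is the competition monotonicity of Jain and Vazirani [9], and a version of it is used in scheduling by Im, Kulkarni and Munagala [10]. Segal-Halevi and Sziklay [11] prove population monotonicity of concave welfare maximizers in cake cutting, which is essentially the single-resource model.

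Polyhedra with submodular support functions, including their description by edges, are due to Kashiwabara and Takabatake [12]. Jäger, Lindermayr and Zondervan [13] show that such polytopes are monotone under proportional fairness. The sufficiency statements in Theorem 4 thus have precedents, and we prove them for completeness.

To our knowledge, the equivalence with monotonicity in α, the threshold, Theorems 1 and 2, and Theorem 5 beyond two classes are new. The comparison of two priority rules behind (1) is a quantitative form of the argument for [1, Theorem 5].

### Conclusions and Future directions

For opportunistic scheduling of one resource, raising α never lowers the smallest throughput and never raises the total, and (1) describes the possible changes exactly. For a general convex region, the same monotonicity is guaranteed precisely from $\alpha^*(K)$ on.

Two questions remain. The laws constructed for Theorem 1 are correlated. For independent channels, (1) is still necessary, but we do not claim that it is sufficient. Also, the converse in Theorem 3 uses the freedom to choose the gains. We have not characterized the regions that are monotone when all gains are equal.

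## Appendix A

We write $e_m$ for the $m$-th unit vector. Theorem 1 i) is deduced from Theorems 3 and 4, whose proofs do not use Theorem 1.

**Proof of Theorem 1:** The schedulers form a convex, weak-\* compact subset of $L^\infty$, and $\mathbf u$ is integrable. Hence the throughput region satisfies A.1. It satisfies A.2 because $E[u_m]>0$ and idling is allowed. Its support function is $h(b)=E[\max_m b_mu_m]$. For positive $b$, a scheduler attains $h(b)$ exactly when it serves a maximizer of $b_mu_m$ almost surely on $\{\mathbf u\ne0\}$.

*Necessity in ii).* The vectors $\bar u$ and $\bar u'$ attain $h(b)$ and $h(b')$. On $\{\mathbf u\ne0\}$, let $i$ and $j$ be the agents served by the respective schedulers. Then $u_i,u_j>0$, and

$$b_iu_i\ge b_ju_j,\qquad b'_ju_j\ge b'_iu_i .$$

Multiplying these gives $\rho_j\ge\rho_i$. Therefore

$$b_ju_j1_{\{\rho_j\le\tau\}}\le b_iu_i1_{\{\rho_i\le\tau\}},\qquad b'_iu_i1_{\{\rho_i\ge\tau\}}\le b'_ju_j1_{\{\rho_j\ge\tau\}}.$$

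Taking expectations gives (1).

*Sufficiency in ii).* Put $d=b(\bar u'-\bar u)$. A *transfer* from $i$ to $j\ne i$ is a vector $\gamma e_j-e_i$ with $\rho_i/\rho_j\le\gamma\le1$. The transfers generate a polyhedral cone, because each is a convex combination of the two with extreme γ.

Suppose $p$ has a nonpositive inner product with every transfer. Then $p_j\le p_i$ and $p_j/\rho_j\le p_i/\rho_i$ whenever $\rho_i\le\rho_j$. Write $p=p^+-p^-$. Then $p_m^+$ is a nonnegative nonincreasing function of $\rho_m$, so it is a nonnegative combination of indicators $1_{\{\rho_m\le\tau\}}$. Likewise $p_m^-/\rho_m$ is a nonnegative combination of indicators $1_{\{\rho_m\ge\tau\}}$. By (1),

$$p\cdot d=\sum_m p_m^+d_m-\sum_m\frac{p_m^-}{\rho_m}\,\rho_md_m\le0 .$$

By Farkas' lemma, $d=\sum_s f_s(\gamma_se_{j_s}-e_{i_s})$ for finitely many transfers and some $f_s>0$.

Choose a representation that minimizes $\sum_sf_s$. The minimum is attained, since the problem is a linear program over the extreme transfers. In this representation no agent both gives and receives. Indeed, suppose $j_s=i_t$. Reduce $f_s$ by a small δ, reduce $f_t$ by $\delta\gamma_s$, and add the term $\delta(\gamma_s\gamma_te_{j_t}-e_{i_s})$. The new term is δ times a transfer, or is zero if $j_t=i_s$. This preserves $d$ and lowers the sum, a contradiction.

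Now form the following states:

- for each $s$, the state $(f_s/b_{i_s})e_{i_s}+(\gamma_sf_s/b_{j_s})e_{j_s}$;
- for each $m$, the state $\min(\bar u_m,\bar u'_m)e_m$.

Multiply all the states by their number and make them equally likely. In state $s$, agent $i_s$ maximizes $b_mu_m$ because $\gamma_s\le1$. Agent $j_s$ maximizes $b'_mu_m$ because $\gamma_s\rho_{j_s}\ge\rho_{i_s}$.

Give each state of the second kind to its own agent. Since no agent both gives and receives, serving $i_s$ in every state $s$ yields $\bar u$, and serving $j_s$ yields $\bar u'$. These vectors attain $h(b)$ and $h(b')$, so they are α-fair and α′-fair.

*Part i).* The function $f(b)=\max_mb_mu_m$ satisfies $f(b\vee c)=\max(f(b),f(c))$ and $f(b\wedge c)\le\min(f(b),f(c))$. So $h$ is submodular, and Theorems 3 and 4 give the claim for $\alpha>0$.

For $\alpha=0$, the inequality for the total holds by definition. Here $\rho=(\bar u')^{-\alpha'}$. Taking $\tau=\max\rho$ in (1) shows that some minimizer $m$ of $\bar u'$ has $\bar u_m\le\bar u'_m$. Taking $\tau=\min\rho$ shows that some maximizer has $\bar u_m\ge\bar u'_m$. ◇

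In the next two lemmas, $w$ and $\rho$ are arbitrary positive vectors.

**Lemma 1.** *If $K$ is α-competitive, then*

$$\Big(\frac{\rho_m}{\max\rho}\Big)^{1/\alpha}\le\frac{x_m^\alpha(w\rho)}{x_m^\alpha(w)}\le\Big(\frac{\rho_m}{\min\rho}\Big)^{1/\alpha}.\tag{5}$$

*If $K$ is not α-competitive, there are $w,\rho,m$ such that $m$ is the only minimizer of ρ and $x_m^\alpha(w\rho)>x_m^\alpha(w)$.*

**Proof:** For the upper bound, scale ρ so that $\min\rho=1$. Let $v$ be $w$ with only its $m$-th entry multiplied by $\rho_m$. Put $x=x^\alpha(w)$ and $y=x^\alpha(v)$. Passing from $v$ to $w\rho$ raises only other weights, so $x^\alpha_m(w\rho)\le y_m$.

Let $b=wx^{-\alpha}$ and $c=vy^{-\alpha}$. The first-order conditions give

$$\sum_k(c_k-b_k)(y_k-x_k)\ge0 .$$

Each term with $k\ne m$ is nonpositive, because $v_k=w_k$. So the $m$-th term is nonnegative, and either $y_m\le x_m$ or $c_m\ge b_m$. In both cases $y_m\le\rho_m^{1/\alpha}x_m$. The lower bound follows on replacing $(w,\rho)$ by $(w\rho,1/\rho)$.

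If $K$ is not α-competitive, raising some $w_k$ strictly raises some $x_m^\alpha$ with $m\ne k$. For this change, $m$ minimizes ρ. By continuity we can lower $\rho_m$ slightly and keep the strict increase. ◇

**Lemma 2.** *Let $K$ be α-competitive. Write $z_m(w)=\Gamma^\alpha(x_m^\alpha(w))$ and $\Delta=z(w\rho)-z(w)$. For every nonnegative nonincreasing $g$ and every nonnegative nondecreasing $G$,*

$$\sum_m g(\rho_m)\,w_m\Delta_m\le0\le\sum_m G(\rho_m)\,\rho_mw_m\Delta_m .\tag{6}$$

**Proof:** The second inequality is the first applied to $(w\rho,1/\rho)$. For the first, it suffices to show that $\sum_{m\in S}w_m\Delta_m\le0$ for each set $S=\{m:\rho_m\le\tau\}$.

Let $t_1<\dots<t_J$ be the distinct entries of ρ, and put $v^j_m=w_m\max(\rho_m,t_j)$. Then $v^1=w\rho$ and $v^J=t_Jw$. Hence $-\Delta$ is the sum over $j<J$ of the increments $D=z(v^{j+1})-z(v^j)$. We show that each increment has $\sum_Sw_mD_m\ge0$.

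Let $B=\{m:\rho_m\le t_j\}$. The ratio $v^{j+1}/v^j$ equals $t_{j+1}/t_j$ on $B$ and 1 elsewhere. By (5), $D\ge0$ on $B$ and $D\le0$ outside $B$. This settles the case $S\subseteq B$.

Otherwise $B\subseteq S$. The optimality of $x^\alpha(v^{j+1})$ gives

$$0\le\sum_mv_m^{j+1}D_m=t_{j+1}\sum_{m\in B}w_mD_m+\sum_{m\notin B}\rho_mw_mD_m\le t_{j+1}\sum_{m\in S}w_mD_m .$$

The last step uses $\rho_m\ge t_{j+1}$ and $D_m\le0$ outside $B$. ◇

**Proof of Theorem 2:** Let $\varepsilon=\alpha'-\alpha$, and let $x,x'$ be the two fair rate vectors. By (2), their weights are related by $w'=w(n/a)^\varepsilon$. Thus (3) gives

$$x=x^\alpha(w),\qquad x'=x^\alpha(w\rho),\qquad\text{where }\rho=(\bar u')^{-\varepsilon}.$$

Since $x'_m/x_m=\bar u'_m/\bar u_m$, inequality (5) rearranges to (4).

For part 2), note that $w_m\Delta_m=n_m[\Gamma^\alpha(\bar u'_m)-\Gamma^\alpha(\bar u_m)]$. As a function of $\Gamma^\alpha(t)$, the quantity $\Gamma^\gamma(t)$ has slope $t^{\alpha-\gamma}$. For $\gamma\le\alpha$ it is therefore convex, and

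$$n_m\big[\Gamma^\gamma(\bar u'_m)-\Gamma^\gamma(\bar u_m)\big]\le(\bar u'_m)^{\alpha-\gamma}\,w_m\Delta_m .\tag{7}$$

Sum (7) over $\{\bar u'_m\ge\theta\}$ and apply (6) with $g(\rho_m)=(\bar u'_m)^{\alpha-\gamma}1_{\{\bar u'_m\ge\theta\}}$.

For $\gamma\ge\alpha'$ the function is concave, so (7) is reversed. Sum over $\{\bar u'_m\le\theta\}$ and apply (6) with $G(\rho_m)=(\bar u'_m)^{\alpha'-\gamma}1_{\{\bar u'_m\le\theta\}}$. Both $g$ and $G$ have the required monotonicity, because $\rho_m$ is a decreasing function of $\bar u'_m$.

For part 3), take $\gamma=0$ and $\theta=\min_m\bar u'_m$. The convexity is then strict, so (7) is strict whenever $\bar u'_m\ne\bar u_m$. ◇

**Proof of Theorem 3:** *The threshold.* Let $K$ be α-competitive and let $\varepsilon>0$. Take $w'\ge w$, and put $x=x^{\alpha+\varepsilon}(w)$ and $x'=x^{\alpha+\varepsilon}(w')$. By (3), $x=x^\alpha(v)$ and $x'=x^\alpha(v\rho)$, where

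$$v=wx^{-\varepsilon},\qquad\rho=\frac{w'}{w}\Big(\frac{x}{x'}\Big)^\varepsilon .$$

At a minimizer $k$ of ρ, (5) gives $x'_k\le x_k$, and so $\rho_k\ge1$. Hence $\rho\ge1$ in every coordinate. Wherever $w'_m=w_m$, this says that $x'_m\le x_m$. Thus $K$ is $(\alpha+\varepsilon)$-competitive.

The set of α for which $K$ is α-competitive is also closed in $(0,\infty)$, by continuity. Let $\alpha^*(K)$ be its infimum, or ∞ if it is empty. Then a) and b) are equivalent. They imply c)–e), by Theorem 2 applied at each point of $[\alpha,\infty)$.

*The converse.* Suppose $K$ is not α-competitive, and take $w,\rho,m$ from Lemma 1. Put $x=x^\alpha(w)$ and $x'=x^\alpha(w\rho)$, so that $x'_m>x_m$. For $\varepsilon>0$, choose

$$a=w\,(x')^{-\alpha}\rho^{-\alpha/\varepsilon},\qquad n=a\,x'\rho^{1/\varepsilon}.$$

The weights (2) equal $w$ at α, and $w\rho(x')^\varepsilon$ at $\alpha+\varepsilon$. By (3), the two fair rate vectors are $x$ and $x'$. Therefore

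$$\bar u(\alpha)=\rho^{-1/\varepsilon}\,\frac{x}{x'},\qquad\bar u(\alpha+\varepsilon)=\rho^{-1/\varepsilon},$$

$$\Upsilon(\alpha+\varepsilon)-\Upsilon(\alpha)=\sum_kw_k(x'_k)^{-\alpha}\rho_k^{-\alpha/\varepsilon}(x'_k-x_k).$$

The vectors $w,\rho,x,x'$ do not depend on ε, and $m$ is the only minimizer of ρ. For small ε, the $m$-th term dominates the sum, so the total strictly increases. For small ε, class $m$ is also best off in both allocations, so the maximum strictly increases.

Now apply the same construction to $(w\rho,1/\rho)$. It gives

$$\bar u(\alpha)=\rho^{1/\varepsilon}\,\frac{x'}{x},\qquad\bar u(\alpha+\varepsilon)=\rho^{1/\varepsilon}.$$

For small ε, class $m$ is worst off in both allocations, and its throughput strictly decreases.

These strict inequalities survive a small perturbation that makes $n$ rational. Multiplying $n$ by a constant leaves the fair rate vectors unchanged and scales all user throughputs equally. So $n$ can be taken integral. ◇

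**Proof of Theorem 4:** *Part 1).* Let $h$ be submodular and let $\alpha>0$. Take $w'\ge w$, and put $x=x^\alpha(w)$, $x'=x^\alpha(w')$, $b=wx^{-\alpha}$ and $b'=w'(x')^{-\alpha}$. Then

$$b\cdot x+b'\cdot x'=h(b)+h(b')\ge h(b\wedge b')+h(b\vee b')\ge(b\wedge b')\cdot x+(b\vee b')\cdot x' .$$

That is, $\sum_m(b_m-b'_m)^+(x_m-x'_m)\ge0$. But $b_m>b'_m$ forces $x_m<x'_m$, because $w_m\le w'_m$. So $b\le b'$, and $x'_m\le x_m$ wherever $w'_m=w_m$. Hence $\alpha^*(K)=0$.

Conversely, let $\alpha^*(K)=0$. For $0<\alpha<1$, put

$$H_\alpha(w)=\max_{x\in K}\sum_mw_m\Gamma^\alpha(x_m).$$

The maximizer is unique, so $H_\alpha$ is differentiable with $\partial_mH_\alpha=\Gamma^\alpha(x_m^\alpha(w))$. This derivative is nonincreasing in every other weight, so $H_\alpha$ is submodular. As $\alpha\downarrow0$, $\Gamma^\alpha(t)\to t$ uniformly on bounded intervals. Thus $H_\alpha\to h$ pointwise, and $h$ is submodular.

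*Part 3).* Let $K_J$ be the region of a subset $J$ of the classes, and let $y=x^\alpha_{K_J}(w)$. Give every class outside $J$ the weight η. Let $y^\eta$ be the $J$-part of the resulting maximizer over $K$. By A.2, $y^\eta\in K_J$.

Fix a positive $x^0\in K$ and $0<\delta<1$, and compare this maximizer with $(1-\delta)y+\delta x^0$. Since $\Gamma^\alpha$ is bounded above on bounded intervals,

$$\liminf_{\eta\downarrow0}\sum_{m\in J}w_m\Gamma^\alpha(y_m^\eta)\ge\sum_{m\in J}w_m\Gamma^\alpha\big((1-\delta)y_m+\delta x_m^0\big).$$

Letting $\delta\downarrow0$ and using uniqueness gives $y^\eta\to y$. So $K_J$ is α-competitive whenever $K$ is.

*Part 2).* Suppose every Pareto edge direction has at most two nonzero entries. Consider lines parallel to $e_k$ in the positive orthant. Almost every such line avoids the normal cones of $K$ of dimension at most $M-2$, and crosses those of dimension $M-1$ transversally.

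As $b_k$ increases along such a line, the maximizer of $b\cdot x$ moves through Pareto edges. At each move, the direction $z$ has $z_k>0$ and $b\cdot z=0$, so its other nonzero entry is negative. Hence $\partial_mh$ is nonincreasing along the line for each $m\ne k$. Integrating in $b_m$ and using the continuity of $h$ shows that all mixed second differences of $h$ are nonpositive. So $h$ is submodular, and part 1) applies.

Now suppose a positive $b$ exposes an edge whose direction $z$ has at least three nonzero entries. By part 3), we may delete the classes whose rates vanish on the whole edge. The midpoint $x$ of the edge is then positive. Two nonzero entries of $z$ have the same sign, so we may assume $z_k,z_m>0$ with $k\ne m$.

Fix any $\alpha>0$ and put $w=bx^\alpha$, so that $x=x^\alpha(w)$. Raise $w_k$ slightly to obtain $w'$. The new objective has derivative $(w'_k-w_k)x_k^{-\alpha}z_k>0$ at $x$ in the direction $z$. Its maximizer over the edge is therefore $x'=x+tz$ with $t$ small and positive.

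The vector $b'=w'(x')^{-\alpha}$ is orthogonal to $z$ and close to $b$. Since $K$ has finitely many vertices, $b'$ exposes the same edge. Thus $x'=x^\alpha(w')$, while $x'_m>x_m$. So $K$ is not α-competitive for any α. ◇

**Proof of Theorem 5:** *Part 1).* Put $\varepsilon=\alpha'-\alpha$, fix a positive $w'$, and let $y=\phi^{\alpha'}(w')$. For any gains $a$, choose the populations so that the weights (2) at α′ equal $w'$. The weights at α are then

$$w(a)=a^{\varepsilon/\alpha'}(w')^{\alpha/\alpha'}.$$

Apply Theorem 3 c) to each $K_l$ and average. This gives

$$a\cdot\big(y-\phi^\alpha(w(a))\big)\le0\qquad\text{for every }a>0.\tag{8}$$

Fix $N>0$. The map $\delta\mapsto y-\phi^\alpha(w(e^{N\delta}))$ is continuous on $\mathbb R^M$ and has bounded range. By Brouwer's theorem it has a fixed point δ. Then (8) reads

$$\sum_m\delta_me^{N\delta_m}\le0 .$$

Every term is at least $-1/N$, so $\delta_m\le M/N$ for all $m$. Thus $y\le\phi^\alpha(w)+(M/N)\mathbf 1$ for some positive $w$. Letting $N\to\infty$ gives $y\in\Lambda^\alpha$. The inclusion follows because $\Lambda^\alpha$ is closed and downward closed.

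*Part 2).* By Theorem 3, there are $a$, $n$ and $\alpha'>\alpha$ with $\Upsilon(\alpha')>\Upsilon(\alpha)$ on $K$. Let $w,w'$ be the corresponding weights, and let $T=\{x\ge0:a\cdot x\le1\}$. The point $x=x_T^\alpha(v)$ is determined by $a\cdot x=1$ and $v\propto ax^\alpha$. Hence

$$x_T^\alpha(w)=x_T^{\alpha'}(w')=y^0,\qquad\text{where }y^0=\frac{n}{a\sum_kn_k}.$$

Let the region be $K$ with probability η and $T$ otherwise. Then $y^\eta=(1-\eta)y^0+\eta x_K^{\alpha'}(w')$ lies in $\Lambda^{\alpha'}$. Suppose it also lies in $\Lambda^\alpha$ along a sequence $\eta\downarrow0$. Then there are weights $v^\eta$ with

$$(1-\eta)x_T^\alpha(v^\eta)+\eta x_K^\alpha(v^\eta)\ge y^\eta-\eta^2\mathbf 1 .\tag{9}$$

So $x_T^\alpha(v^\eta)\ge y^0-O(\eta)$. Both points lie on the plane $a\cdot x=1$, and therefore $x_T^\alpha(v^\eta)\to y^0$. After rescaling, $v^\eta\to w$.

Take the inner product of (9) with $a$, cancel the terms $1-\eta$, and divide by η. In the limit this gives $\Upsilon(\alpha)\ge\Upsilon(\alpha')$, a contradiction. ◇

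## Appendix B: A region with threshold one

The region of Section IV-D is $\{x\ge0:x^TQx\le1\}$. Here $Q$ is the positive definite matrix with unit diagonal, $Q_{12}=Q_{23}=1/2$ and $Q_{13}=0$. Put $b=Qx$. The point $x=x^\alpha(w)$ solves

$$wx^{-\alpha}=\lambda b,\qquad x^TQx=1$$

for some $\lambda>0$. Every positive point with $x^TQx=1$ arises from some $w$.

Define the positive definite matrix

$$G_{mk}=\frac{Q_{mk}}{b_mb_k}+\frac{\alpha\,1_{\{m=k\}}}{b_mx_m}.$$

By the implicit function theorem, $x$ is smooth in $w$. Differentiate with respect to $\log w_l$, and put $d_m=b_m\,\partial x_m/\partial\log w_l$. This gives $Gd=e_l-\mu\mathbf 1$ for a scalar μ, and $\sum_md_m=0$. In particular, $d_l=d^TGd>0$.

For $\{k,l,m\}=\{1,2,3\}$, put $A_k=(e_k-e_m)^TG(e_k-e_l)$. The equation $(Gd)_m=(Gd)_k$ reads $A_md_m=A_kd_k$. Also $A_m+A_k=(e_m-e_k)^TG(e_m-e_k)>0$. Hence

$$d_m=-\frac{A_k}{A_m+A_k}\,d_l .$$

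So the region is α-competitive exactly when $A_1,A_2,A_3\ge0$ at every positive point with $x^TQx=1$.

We have $2b_2\ge b_1$ and $2b_2\ge b_3$. Therefore

$$A_1=\frac{\alpha}{b_1x_1}+\frac1{b_1}\Big(\frac1{b_1}-\frac1{2b_2}\Big)+\frac1{2b_2b_3}>0,$$

and likewise $A_3>0$. Finally,

$$b_2x_2A_2=\alpha-1+x_1\Big(\frac1{b_1}-\frac1{2b_2}\Big)+x_3\Big(\frac1{b_3}-\frac1{2b_2}\Big).$$

The last two terms are nonnegative, and they tend to zero as $x\to(0,1,0)$. Thus $A_2\ge0$ everywhere if and only if $\alpha\ge1$, and $\alpha^*=1$. ◇
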